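\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ag}{\mathsf{A}}
\newcommand{\Ord}{\mathsf{O}}
\newcommand{\cs}{\mathbf{c}}
\newcommand{\Cov}{\mathcal{E}}
\newcommand{\pull}{\triangleleft}
\newcommand{\push}{\triangleright}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\step}[1]{\par\smallskip\noindent\fbox{#1}\ }

\title{Near-Linear Push-Pull Gossiping with Propositional Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gossip protocol is propositional if the calls an agent may make depend only on
the set of secrets it currently holds. The standard example, Learn New Secrets,
can take $n(n-1)/2$ push-pull calls for $n$ agents. We show, by a probabilistic
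construction, that on the complete graph there is a propositional push-pull
protocol that succeeds within $O(n\log n\log\log n)$ calls under every scheduler.
Our protocol is self-sustaining: once started, it never has to wait for an agent
that has not yet been in a call. Every correct and terminating propositional
push-pull protocol with this property needs $n\ln n-n$ calls in the worst case.
For pull calls, every correct and terminating propositional protocol needs more
than $n^2/4$ calls in the worst case.
\end{abstract}

\section{Introduction}

Each of $n$ agents holds a secret, and two agents who speak on the telephone
exchange all the secrets they have. For $n\ge4$ a central planner needs exactly
$2n-4$ calls to bring every secret to every agent (see \cite{HHL88}). In the
distributed protocols of Attamah et al.\ \cite{ADGH14} and of Apt, Grossi and van
der Hoek \cite{AGH16} there is no planner. Each agent has rules that say when it
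may call whom, and an arbitrary scheduler picks one permitted call at a time.

The first protocol for complete graphs analyzed in \cite{AGH16} is \emph{Learn New
Secrets} (LNS), in which an agent may call anybody whose secret it lacks. As
observed there, its guards need no knowledge operator, it terminates for push-pull
and pull calls but not for push calls, and its longest push-pull computation has
$n(n-1)/2$ calls. We ask how far LNS can be improved, in each of the three modes,
if the guards are to stay this simple.

Apt and Wojtczak \cite{AW19} call protocols without knowledge operators
\emph{propositional}. Their guards are easy to evaluate, whereas evaluating
formulas with non-nested knowledge operators is
$\mathrm{P}^{\mathrm{NP}}_{\parallel}$-complete \cite{AKW17}. With such operators
$2n-3$ push-pull calls suffice \cite{AW19}. Livesey and Wojtczak
\cite{LW21a,LW21b} showed that a correct and terminating propositional push-pull
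protocol needs a complete communication graph and, for $n\ge4$, at least $2n-2$
calls in the worst case; see \cite{LW22} for fair schedulers. We know of no earlier
subquadratic upper bound for such protocols.

\paragraph{Contribution of the paper and outline}
After recalling the framework (Section~\ref{sec:prelim}), we construct a
propositional push-pull protocol all of whose computations succeed within
$O(n\log n\log\log n)$ calls (Section~\ref{sec:protocol}). Randomness is used only
to choose the protocol. Each agent then acts deterministically, and the scheduler
may know all the programs.

Section~\ref{sec:lower} gives two lower bounds. The first shows that the
construction is optimal up to a factor $O(\log\log n)$ among \emph{self-sustaining}
propositional push-pull protocols, a class that contains both LNS and our protocol.
The second shows that for pull calls LNS is optimal up to a factor $4$ among all
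propositional protocols. The longer proofs are in the appendix.

The closest problem in distributed computing is \emph{collect} \cite{SSW91}, in
which $n$ asynchronous processes must all learn the contents of $n$ registers. It
has an $\Omega(n\log n)$ lower bound, a randomized $O(n\log^3n)$ solution against a
content-oblivious adversary \cite{AH98}, and a deterministic $O(n\log^7n)$ solution
\cite{CKS04}. Those processes may keep private state and may read a register whose
value they already have. Our agents can do neither. We borrow three ideas from
elsewhere: fixed random orders of work, from Anderson and Woll \cite{AW97}; nested
random samples, from the distance oracles of Thorup and Zwick \cite{TZ05}; and the
scheduler that releases the most popular targets first, which is standard in lower
bounds for collect and Write-All \cite{SSW91,KS92}.

\section{Propositional gossip protocols}\label{sec:prelim}

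\subsection{Syntax and semantics}

We use the framework of \cite{AGH16} on the complete graph. Let $\Ag$ be a set of
$n\ge3$ agents. We identify each secret with its owner. Thus agent $a$ \bfe{holds}
a set $Q_a\subseteq\Ag$, initially $\{a\}$, and the atom $F_aB$ says that
$b\in Q_a$. Agent $a$ is an \bfe{expert} if $Q_a=\Ag$. A call from $a$ to $b\ne a$
gives the set $Q_a\cup Q_b$
\begin{itemize}
\item to both agents in the \bfe{push-pull} mode, written $ab$;
\item to $b$ alone in the \bfe{push} mode, written $a\push b$;
\item to $a$ alone in the \bfe{pull} mode, written $a\pull b$.
\end{itemize}

A protocol uses one mode and gives each agent $a$ a program
$*[[]_{j}\ \psi_j\to\mathsf{c}_j]$, where $a$ is the caller in each $\mathsf{c}_j$.
The call $\mathsf{c}_j$ is \bfe{permitted} when its guard $\psi_j$ is true. The
protocol is \bfe{propositional} if the guards of each agent $a$ are Boolean
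combinations of the atoms $F_aB$. Equivalently, it assigns to each pair $(a,Q_a)$ a
set of agents whom $a$ may call. Agent $a$ is \bfe{enabled} if this set is
nonempty, and \bfe{disabled} otherwise.

A \bfe{node} of the computation tree is a finite sequence of calls, each permitted
after the preceding ones. It is a \bfe{leaf} if all agents are disabled after it. A
\bfe{computation} is a maximal, possibly infinite, sequence of permitted calls.

\subsection{Correctness and length}

A protocol is \bfe{correct} if all agents are experts at every leaf, and it
\bfe{terminates} if it has no infinite computation. No fairness is assumed. The
\bfe{length} of a terminating protocol is the largest number of calls in one of its
computations.

A push call leaves the caller's set unchanged, so it can be repeated forever. Hence
no propositional push protocol is both correct and terminating. In the other two
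modes, every terminating propositional protocol is a restriction of LNS. For
push-pull this observation goes back to Livesey and Wojtczak \cite{LW21a,LW21b}.

\begin{lemma}\label{lem:new}
At no node of a terminating propositional push-pull or pull protocol may an agent
$a$ call an agent $b\in Q_a$.
\end{lemma}

So the length is at most $n(n-1)/2$ for push-pull and at most $n(n-1)$ for pull. To
improve on LNS for push-pull, a protocol has to use the agents' names.

\begin{proposition}\label{prop:sym}
A correct and terminating propositional push-pull protocol that is invariant under
all permutations of $\Ag$ has the same computations as LNS.
\end{proposition}

\begin{proof}
Let $\Ag=\{1,\dots,n\}$. By invariance, whether $a$ may call $b\notin Q_a$ depends
only on $|Q_a|$. Suppose that such calls are forbidden for some size below $n$, and
let $j$ be the least one. Correctness gives $j\ge2$. Let agent $1$ call
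$2,\dots,j$, and then let every agent above $j$ call $j$. Now agent $1$ is disabled
and everybody holds its secret. By Lemma~\ref{lem:new} it takes part in no further
call, so it never becomes an expert, a contradiction.
\end{proof}

\section{A near-linear protocol}\label{sec:protocol}

In this section the mode is push-pull and $n$ is large. We write $\log$ for the
binary logarithm and put $k=\lceil\log n\rceil$. Choose $k+1$ agents
$h_0,\dots,h_k$, called \bfe{hubs}. The remaining agents form the set $\Ord$ of
\bfe{ordinary} agents. Every agent, hub or not, has a \bfe{phone book}, which is a
linear order of $\Ord$. A set $S\subseteq\Ag$ with $\Ord\not\subseteq S$ has
\bfe{level} $\ell\in\{0,\dots,k\}$ if
\[
2^{\ell-1}<|\Ord\setminus S|\le2^\ell .
\]

\paragraph{Phone book protocol (PB)}
Experts are disabled, and so is a hub that holds only its own secret. Any other
agent $a$ has exactly one permitted call:
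\begin{description}
\item[(H)] If $Q_a$ has level $\ell$ and $h_\ell\notin Q_a$, call $h_\ell$.
\item[(B)] If $Q_a$ has level $\ell$ and $h_\ell\in Q_a$, call the first member of
$\Ord\setminus Q_a$ in the phone book of $a$.
\item[(F)] If $\Ord\subseteq Q_a$, call the hub outside $Q_a$ with the least index.
\end{description}
Informally, an agent follows LNS in the order of its phone book, and consults a hub
when the number of ordinary secrets it lacks has halved. The rules depend only on
$a$ and $Q_a$, so PB is propositional.

\begin{theorem}\label{thm:upper}
PB is correct and terminates for every choice of phone books. There is a constant
$C$ such that, for all sufficiently large $n$, if the phone books are chosen
independently and uniformly at random, then with probability at least
$1-3\cdot2^{-n}$ the length of PB is at most $Cn\log n\log\log n$.
\end{theorem}

Here is the idea. Whoever has learned the secret of $h_\ell$ also holds all the
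secrets of its first caller. So all the (B)-calls of level $\ell$ go to one set $W$
of at most $2^\ell$ agents, and each of their callers still lacks more than half of
$W$.

Suppose that, within $W$, the sets held after these calls are covered by a few sets
of size at most $|W|/2$. A random phone book soon leaves such a set, so there can
be only $O(n)$ calls. In general we start with a cover by $m=|W|$ sets, which is
too many for this argument. The main step shows that, after discarding a bounded
number of calls, a cover of size $m$ can be replaced by one of size $m^{11/12}$.
Summing the discarded calls over all steps and levels gives the theorem. We have
not tried to optimize the constants.

\section{Two lower bounds}\label{sec:lower}

\paragraph{Push-pull calls}
Call an agent \bfe{fresh} at a node if it has not yet taken part in a call.

\begin{definition}
A node is \bfe{silent} if some agent is fresh and every agent that is not fresh is
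disabled. For a protocol $P$, let $v(P)$ be the least number of fresh agents at a
silent node. We call $P$ \bfe{self-sustaining} if $v(P)=n$, that is, if the empty
sequence is its only silent node.
\end{definition}

LNS and PB are self-sustaining, since in both every non-expert that has been in a
call is enabled. So is every correct propositional protocol in which just one agent
is initially enabled, since there any other silent node would be a leaf. The
definition does allow non-experts to stop and wait until they are called.

\begin{theorem}\label{thm:lower}
A correct and terminating propositional push-pull protocol $P$ has length at least
$v\ln v-v$, where $v=v(P)$. In particular, if $P$ is self-sustaining, then its
length is at least $n\ln n-n$.
\end{theorem}

The scheduler delays the calls to fresh agents and then releases the most popular
fresh agent. Waiting agents could escape the resulting count. The main point of the
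proof is that there are none in the relevant group: the scheduler could spread a
waiting agent's secret to all its potential callers, and then by
Lemma~\ref{lem:new} nobody would call it.

\paragraph{Pull calls}
PB relies on callers leaving their secrets with the agents they call. Without this,
the quadratic length of LNS cannot be avoided.

\begin{theorem}\label{thm:pull}
Every correct and terminating propositional pull protocol has length greater than
$n^2/4$.
\end{theorem}

Table~\ref{tab:summary} lists the resulting bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Mode & Protocols & Lower bound & Upper bound\\
\hline
push-pull & all ($n\ge4$) & $2n-2$ \cite{LW21a,LW21b} & $O(n\log n\log\log n)$\\
push-pull & self-sustaining & $n\ln n-n$ & $O(n\log n\log\log n)$\\
push-pull & permutation invariant & $n(n-1)/2$ & $n(n-1)/2$ (LNS)\\
pull & all & $n^2/4$ & $n(n-1)$ (LNS)\\
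push & all & \multicolumn{2}{l}{no protocol exists}\\
\hline
\end{tabular}
\caption{Least length of a correct and terminating propositional protocol.}
\label{tab:summary}
\end{table}

\section{Conclusions}

Agents that remember nothing but their secrets can gossip in near-linearly many
push-pull calls, whatever the scheduler does. With pull calls they need
quadratically many. So these two modes, in both of which LNS terminates, differ by
an almost linear factor in the best length a propositional protocol can achieve.

Three questions remain open. First, we have not proved a superlinear lower bound
for \emph{all} propositional push-pull protocols. By Theorem~\ref{thm:lower}, a
protocol of length $o(n\log n)$ would need a silent node at which all but $o(n)$
agents have already been in a call. Second, we do not know whether the factor
$\log\log n$ can be removed. Third, almost all phone books work, but we have no
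explicit family of them.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:new}]
Suppose that after a node $\cs$ agent $a$ holds $S$ and may call $b\in S$. Delete
from $\cs$ every call after which the caller's set is not contained in $S$, and let
$\cs'$ be the result.

Sets only grow. So as long as an agent's set in $\cs$ is contained in $S$, all the
calls in which it received secrets have been kept. This applies to both
participants just before a kept call. By induction, the participants of each kept
call hold the same sets in $\cs'$ as in $\cs$. Hence $\cs'$ is a node, and $a$
holds $S$ after it.

After $\cs'$ agent $b$ holds either $\{b\}$ or the set produced by a kept call, so
it holds a subset of $S$. The call from $a$ to $b$ is therefore permitted and does
not change $Q_a$. It can be repeated forever, which contradicts termination.
\end{proof}

\subsection*{Random phone books}

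For each agent $a$, let $\sigma_a$ be an infinite sequence of uniformly random
elements of $\Ord$, with all entries of all sequences independent. Almost surely
each element occurs in $\sigma_a$ infinitely often. The order of first occurrences
is a uniformly random linear order, which we take as the phone book of $a$.

For a nonempty $W\subseteq\Ord$, write $u=|W|$, and let $\sigma_a^W$ be the
subsequence of $\sigma_a$ formed by the entries in $W$. For fixed $W$, the entries
$\sigma_a^W(1),\sigma_a^W(2),\dots$ of all agents are independent and uniform in
$W$. We need two notions.

A \bfe{half-map} $\Phi$ assigns to each $b\in W$ a set $\Phi(b)\subseteq W$ of size
at most $u/2$. A vector $(q_a)_{a\in\Ag}$ of nonnegative integers \bfe{fits} $\Phi$
if, whenever $q_a>0$, the first $q_a$ entries of $\sigma_a^W$ all lie in
$\Phi(\sigma_a^W(q_a))$. Every finite sequence $\cs$ of push-pull calls, permitted
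or not, defines a half-map $\Phi_{\cs}$. Namely, $\Phi_{\cs}(b)$ is the largest set
of size at most $u/2$ in the chain of values that $W\cap Q_b$ takes during $\cs$,
or $\emptyset$ if there is none.

Given $X_1,\dots,X_m\subseteq W$, a \bfe{block} consists of an agent $a$ and $12$
distinct positions of $\sigma_a^W$ whose entries all lie in the same $X_j$. A
\bfe{block system} is a finite set of blocks such that, of any two blocks of the
same agent, one lies entirely before the other. Its \bfe{depth} is the sum over the
agents of the largest position used, counting $0$ for an agent without blocks.

Put $N=\lfloor n\log^2n\rfloor$ and $M=2^{192}$.

\begin{lemma}\label{lem:random}
For large $n$, with probability at least $1-3\cdot2^{-n}$, the following hold
simultaneously for all nonempty $W\subseteq\Ord$.
\begin{description}
\item[(P1)] If $(q_a)$ fits a half-map with at most $m$ distinct values, where
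$m\ge1$ is an integer, then $\sum_aq_a\le10n+6um$.
\item[(P2)] If $(q_a)$ fits $\Phi_{\cs}$ for a sequence $\cs$ of at most $N$ calls,
then $\sum_aq_a\le5n\log^3n$.
\item[(P3)] Let $M\le m\le n$, and let $X_1,\dots,X_m\subseteq W$ each have size at
most $um^{-5/6}$, with $s=\sum_j|X_j|\le um^{1/12}$. Then a block system of depth
$\Delta$ has at most $s+n+\Delta m^{-2/3}$ blocks.
\end{description}
\end{lemma}

\begin{proof}
Fix $W$, a half-map $\Phi$ and a vector $(q_a)$. Given the entry $\sigma_a^W(q_a)$,
each earlier entry lies in its image under $\Phi$ with probability at most $1/2$,
independently. So the vector fits with probability at most $\prod_a2^{1-q_a}$.
Hence the probability that some vector with sum greater than $x$ fits $\Phi$ is at
most
\begin{equation}\label{eq:fit}
2^{n-x/2}\Bigl(\sum_{q\ge0}2^{-q/2}\Bigr)^n\le2^{3n-x/2}.
\end{equation}

\step{(P1)} For given $W$ and $m$ there are at most $2^{um}m^u\le2^{2um}$ half-maps
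to consider. By \eqref{eq:fit} with $x=10n+6um$, the probability of failure is at
most $2^{-2n-um}\le2^{-2n-m}$. The sum over $m$ and $W$ is at most $2^{-n}$.

\step{(P2)} There are at most $n^{2N}$ sequences $\cs$ and $2^n$ sets $W$. By
\eqref{eq:fit} with $x=10n+4N\log n\le5n\log^3n$, the probability of failure is at
most $2^{-n}$.

\step{(P3)} Fix $W$, $m$ and the sets $X_j$. A violating system with $t$ blocks has
$t>s+n$ and depth less than $tm^{2/3}$. We count the possible choices of its agents
and positions. The numbers of blocks of the agents can be chosen in at most
$2^{t+n}$ ways. The system is then determined by the gaps between successive used
positions of each agent, starting from $0$. These are $12t$ positive integers whose
sum is the depth, so they can be chosen in at most
\[
\binom{\lfloor tm^{2/3}\rfloor}{12t}\le\Bigl(\frac{em^{2/3}}{12}\Bigr)^{12t}
\le2^{-t}m^{8t}
\]
ways. Twelve given positions form a block with probability at most
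\[
\sum_j(|X_j|/u)^{12}\le m^{1/12}\,(m^{-5/6})^{11}\le m^{-9},
\]
and disjoint sets of positions do so independently. So a violating system exists
with probability at most $\sum_{t>s+n}2^nm^{-t}\le2^nm^{-s-n}$.

The sum of $m^{-s}$ over all tuples $(X_1,\dots,X_m)$ of subsets of $W$ is
$(1+1/m)^{um}\le e^n$. Summing also over $W$ and $m$, the probability of failure is
at most $n(4e/M)^n\le2^{-n}$.
\end{proof}

\subsection*{The calls of one level}

Fix sequences $\sigma_a$ that satisfy (P1)--(P3), and a node $\cs$ of PB with at
most $N$ calls. An \bfe{$\ell$-call} is a call of $\cs$ made by rule (B) at level
$\ell$. Fix a level $\ell$ for which there is such a call.

Hub $h_\ell$ is disabled until it is first called. Let $S$ be the set held by its
first caller just before that call. This caller used rule (H) at level $\ell$, or
rule (F). So $W=\Ord\setminus S$ has size $u\le2^\ell$. From that call on, by
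induction, every agent that holds $h_\ell$ holds all of $S$. Thus just before an
$\ell$-call its caller $a$ satisfies
\begin{equation}\label{eq:half}
\Ord\setminus Q_a\subseteq W
\qquad\text{and}\qquad
|W\setminus Q_a|>2^{\ell-1}\ge u/2 .
\end{equation}
In particular $W$ is nonempty. Put $d=n/u\ge1$.

Discard the last $\ell$-call of each caller, and let $I_0$ be the set of remaining
$\ell$-calls. For $i\in I_0$, let $Z_i$ be the intersection of $W$ with the set
that both participants hold just after call $i$. If $a$ is the caller, then by
\eqref{eq:half} the callee is the first entry of $\sigma_a^W$ that $a$ did not
hold. Let $p_i$ be the position of this entry. We have the following facts.
\begin{enumerate}
\item[(a)] $Z_i$ contains the first $p_i$ entries of $\sigma_a^W$. The positions
$p_i$ strictly increase along the calls of each caller.
\item[(b)] $|Z_i|\le u/2$, by \eqref{eq:half} applied to the caller's next
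$\ell$-call.
\item[(c)] If $i$ precedes $j$ and they have the same caller or the same callee,
then $Z_i\subseteq Z_j$.
\end{enumerate}

Let $I\subseteq I_0$. A \bfe{cover} of $I$ is a family $\Cov$ of subsets of $W$,
each of size at most $u/2$, such that every $Z_i$ with $i\in I$ is contained in a
member of $\Cov$. By (b) and (c), the sets $Z_j$, where $j$ is the last call in
$I_0$ to some agent, form a cover of $I_0$ with at most $u$ members.

Let $q_a$ be the position of the last call in $I$ made by $a$, or $0$ if there is
none, and put $\Delta(I)=\sum_aq_a$. If $I$ has a cover with at most $m$ members,
where $m\ge1$, then
\begin{equation}\label{eq:depth}
|I|\le\Delta(I)\le\min\{10n+6um,\ 5n\log^3n\}.
\end{equation}
The first inequality follows from (a). For the second, assume that $I$ is nonempty.
Let $\Phi(b)$ be a member of the cover that contains $Z_j$ for the last call
$j\in I$ to $b$, or any member if there is no such call. By (a) and (c) the vector
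$(q_a)$ fits $\Phi$, so (P1) applies. By (b), $Z_i\subseteq\Phi_{\cs}(b)$ for every
call $i\in I$ to $b$. So $(q_a)$ also fits $\Phi_{\cs}$, and (P2) applies.

\begin{lemma}\label{lem:shrink}
Suppose that $I\subseteq I_0$ has a cover $\Cov$ with at most $m$ members, where
$m$ is an integer with $\max\{d,M\}<m\le n$. Then some $I'\subseteq I$ has a cover
with at most $m^{11/12}$ members and satisfies
\[
|I\setminus I'|=O\Bigl(\frac{n\log m}{\log(2d)}+\frac{n\log n}{d^{2/3}}\Bigr),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Put $D=\max\{2,d^{1/24}\}$ and $R=\lceil\log m/\log D\rceil$. By the assumption on
$m$, both $D$ and $R$ are at most $m^{1/24}$. Also $\log(2d)\le25\log D$. Hence
\begin{equation}\label{eq:par}
DR\le m^{1/12},\qquad Du\le2n,\qquad R\le50\log m/\log(2d).
\end{equation}

\step{Sampling} Form families $\Cov=\Cov_0\supseteq\dots\supseteq\Cov_{R-1}$, where
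each keeps each member of the previous one independently with probability $1/D$.
The \emph{height} of $E\in\Cov$ is the largest $r$ with $E\in\Cov_r$. The
\emph{rank} of $i\in I$ is the largest height of a member that contains $Z_i$. For
$E\in\Cov$, let $X_E\subseteq W$ be the set of callees of those $i\in I$ for which
$Z_i\subseteq E$ and the rank of $i$ equals the height of $E$.

Fix $b\in W$ and a height $r$. We claim that the expected number of members $E$ of
height $r$ with $b\in X_E$ is at most $D$. For $r=R-1$ this holds because the
expected size of $\Cov_{R-1}$ is at most $m/D^{R-1}\le D$.

Let $r<R-1$. By (c), the families $\{E\in\Cov:Z_i\subseteq E\}$, for the calls
$i\in I$ to $b$, form a chain. So we can order $\Cov$, independently of the
sampling, so that each of them is an initial segment. If $i$ has rank $r$, its
segment has no member of $\Cov_{r+1}$. Thus each $E$ that we are counting belongs
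to $\Cov_r$ and precedes all members of $\Cov_{r+1}$. Given $\Cov_r$, the expected
number of such $E$ is at most $\sum_{j\ge1}(1-1/D)^j<D$. This proves the claim.

Summing over $b$ and $r$, we can fix the samples so that
\begin{equation}\label{eq:total}
\sum_{E\in\Cov}|X_E|\le DRu\le um^{1/12}.
\end{equation}

\step{The new cover} Call $E$ \emph{heavy} if $|X_E|>um^{-5/6}$, and \emph{light}
otherwise. By \eqref{eq:total} there are at most $m^{11/12}$ heavy members. They
form a cover of
\[
I'=\{i\in I: Z_i\text{ is contained in a heavy member}\}.
\]

\step{The discarded calls} List the calls in $I\setminus I'$ made by one agent, in
order of time. By (c) their ranks do not increase, so the list splits into at most
$R$ intervals of constant rank. Cut each interval into groups of $12$ consecutive
calls, leaving at most $11$ over. If all the agents together have $t$ groups, then
\[
|I\setminus I'|\le12t+11nR .
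\]

Consider a group of rank $r$ with last call $j$, and choose $E\supseteq Z_j$ of
height $r$. Since $j\notin I'$, the member $E$ is light. Every call $i$ of the
group has rank $r$ and satisfies $Z_i\subseteq Z_j\subseteq E$, so its callee lies
in $X_E$. Hence the positions of the groups form a block system for the sets $X_E$
with $E$ light, which we pad with empty sets to $m$ sets.

The depth of this system is at most $\Delta(I)$. Since $m>d$ we have $n<um$, so
\eqref{eq:depth} gives
\[
\Delta(I)\le(16um)^{2/3}(5n\log^3n)^{1/3}\le11\,m^{2/3}\,nd^{-2/3}\log n .
\]
Now (P3) and \eqref{eq:total} give $t\le DRu+n+11nd^{-2/3}\log n$. The lemma
follows from \eqref{eq:par}.
\end{proof}

\subsection*{The three theorems}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\mbox{}

\step{Termination} In every call the caller learns a new secret.

\step{Correctness} At a leaf every ordinary agent is an expert. So every hub has
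been in a call, and such a hub is disabled only if it is an expert.

\step{Length} Assume (P1)--(P3), and let $\cs$ be a node with at most $N$ calls.
Each agent calls each hub at most once, so rules (H) and (F) account for at most
$n(k+1)$ calls.

Consider a level $\ell$ that has an $\ell$-call, with $I_0$, $u$ and $d$ as above.
Start with $I=I_0$ and $m=u$. While $m>\max\{d,M\}$, apply Lemma~\ref{lem:shrink}
and replace $(I,m)$ by $(I',\lfloor m^{11/12}\rfloor)$. There are $O(\log\log n)$
steps, and the values of $\log m$ in them sum to at most $12\log n$. At the end,
\eqref{eq:depth} gives $|I|\le10n+6u\max\{d,M\}=O(n)$. At most $n$ of the
$\ell$-calls lie outside $I_0$. So the number of $\ell$-calls is
\[
O\Bigl(n+\frac{n\log n}{\log(2d)}+\frac{n\log n\log\log n}{d^{2/3}}\Bigr).
\]

Since $u\le2^\ell$ and $n>2^{k-1}$, we have $d\ge\max\{1,2^{k-\ell-1}\}$. So, over
the at most $k+1$ levels, the sum of $1/\log(2d)$ is $O(\log k)$ and the sum of
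$d^{-2/3}$ is $O(1)$. Thus $\cs$ has at most $Cn\log n\log\log n$ calls, for an
absolute constant $C$.

For large $n$ this is less than $N$. So no node has exactly $N$ calls, and hence
none has more. The bound therefore holds for all nodes.
\end{proof}

In the remaining proofs we fix one permitted callee for each pair $(a,Q_a)$ at
which $a$ is enabled, and call it the \bfe{target} of $a$. An agent's target can
change only when its set changes.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $v\ge3$, since otherwise the bound is negative. Let $\cs_0$ be a
silent node with $v$ fresh agents. By correctness it is not a leaf, so some fresh
agent $b$ is enabled. Let $b$ call its target. Call a node \emph{admissible} if it
is obtained from this one by zero or more calls from non-fresh agents to their
targets.

At an admissible node, let $U$ be the set of fresh agents. Let $G$ be the connected
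component of $b$ in the graph whose edges are the calls made so far. As $\cs_0$ is
silent, an enabled non-fresh agent has taken part in a call after $\cs_0$. By
induction, all participants of the calls after $\cs_0$ lie in $G$. So $G$ contains
every enabled non-fresh agent, and $|G|\ge v-|U|$. If $U\ne\emptyset$, then $G$ has
an enabled member, because $|U|<v$ and so the node is not silent.

Call an admissible node \emph{settled} if $U\ne\emptyset$ and the target of every
enabled non-fresh agent lies in $U$. From an admissible node with $U\ne\emptyset$
we reach a settled node with the same $U$: let non-fresh agents call non-fresh
targets for as long as possible. This process ends because $P$ terminates.

\step{Claim} At a settled node every member of $G$ is enabled.

Take a counterexample with $|U|$ least. The component $G$ has both enabled and
disabled members. So some enabled $x$ has been in a call with some disabled $y$,
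and thus $y\in Q_x$. Let $z\in U$ be the target of $x$. Let $x$ call $z$, and then
let every other non-fresh agent whose target was $z$ call $z$. Afterwards all these
agents, and $z$, hold $y$.

Now let non-fresh agents call non-fresh targets for as long as possible. A
non-fresh agent that has been in no call since the settled node is disabled or has
its target in $U\setminus\{z\}$, so it is not the next caller. By induction, every
caller in this phase holds $y$, and so does its callee after the call. By
Lemma~\ref{lem:new} nobody calls $y$. Thus $y$ is still disabled, and
$z\notin Q_y$.

If $U=\{z\}$, we have reached a leaf at which $y$ is not an expert. Otherwise we
have reached a counterexample with fewer fresh agents. Both are impossible, which
proves the claim.

\step{Counting} At a settled node with $|U|=u$, at least $v-u$ non-fresh agents
have their targets in $U$. So some $z\in U$ is the target of at least $(v-u)/u$ of
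them. Let them all call $z$, and settle again if $u>1$. This reduces $u$ by exactly
one. After the first call of $b$ at least $v-2$ agents are fresh, so the number of
calls is at least
\[
\sum_{u=1}^{v-2}\frac{v-u}{u}\ \ge\ v\ln(v-1)-v+2\ \ge\ v\ln v-v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pull}]
In the pull mode an agent's set changes only through its own calls. A disabled
agent therefore stays disabled. By correctness and termination, every non-expert is
enabled at every node. Put $m=\lceil n/2\rceil$.

\step{A path of pending calls} For $j=1,\dots,m$ we construct a node and distinct
agents $a_1,\dots,a_j$ such that:
\begin{itemize}
\item no agent other than $a_1,\dots,a_{j-1}$ has made a call;
\item for $i<j$, agent $a_i$ holds a subset of $\{a_1,\dots,a_i\}$ and has target
$a_{i+1}$.
\end{itemize}
For $j=1$ take the empty sequence and any agent. Given the node for $j<m$, let
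$a_j$ call its target for as long as that target is among $a_1,\dots,a_{j-1}$. Its
set stays within $\{a_1,\dots,a_j\}$, so it stays enabled. By termination its
target eventually lies outside this set, and we name that target $a_{j+1}$. No
other agent's set has changed.

\step{Making the pending calls} Now perform
\[
a_{m-1}\pull a_m,\quad a_{m-2}\pull a_{m-1},\quad\dots,\quad a_1\pull a_2 .
\]
Afterwards each $a_i$ holds $a_j$ for all $j>i$, and holds no secret from
$V=\Ag\setminus\{a_1,\dots,a_m\}$. Each member of $V$ holds only its own secret.

\step{Counting} Let $a_m$ make calls until it is an expert, then $a_{m-1}$, and so
on down to $a_1$. During the turn of $a_i$, Lemma~\ref{lem:new} forbids it to call
$a_j$ with $j>i$. The agents $a_j$ with $j<i$ hold no secret from $V$, and the
members of $V$ still hold only their own. So $a_i$ has to call every member of $V$.
The total number of calls is at least
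\[
m(n-m)+m-1\ \ge\ \lfloor n^2/4\rfloor+1\ >\ n^2/4 .\qedhere
\]
\end{proof}

\end{document}
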